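# Whether Balancing Sets Characterize Bipartite Consensus over a Given Finite Set of Matrix Weights Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an undirected signed matrix-weighted network with a spanning tree of definite edges, bipartite consensus is equivalent to the uniqueness of the non-trivial balancing set (NBS). We ask what replaces this theorem when the tree is absent and the weights are drawn, with arbitrary signs, from a finite library of positive semi-definite matrices. No algorithm decides, given an integer library, whether a unique NBS implies bipartite consensus on all networks whose cuts have positive definite total absolute weight. This holds already for a fixed, large dimension and a fixed number of matrices. Moreover, every finite library obeys a dichotomy. Either the uniqueness of the NBS, extended to partitions with neutral agents, is necessary and sufficient on all networks, or bipartite consensus has no characterization by forbidden configurations definable in monadic second-order logic with linear counting constraints. In the latter case it is undecidable whether all chains assembled from given modules reach bipartite consensus. The existence of such a characterization is therefore undecidable as well. In dimension at most three, we determine explicitly the libraries for which it exists.

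## 1. Introduction

For scalar weights, the outcome of the consensus protocol can be read from the graph. A connected signed network reaches bipartite consensus exactly when it is structurally balanced (Altafini, 2013). With semi-definite matrix weights, an edge constrains only part of the relative state, and this correspondence is lost (Trinh et al., 2018; Pan et al., 2019; Su et al., 2020). Any single network can still be examined by computing the null space of its Laplacian. What has been sought is a structural condition valid for all networks.

Wang et al. (2020) introduced the non-trivial balancing set for this purpose. It is a set of edges whose weights share a nonzero null vector and whose negation balances the network. They proved that its uniqueness is necessary for bipartite consensus, and sufficient in the presence of a positive-negative spanning tree. They left open a structural sufficient condition for general networks. Wang et al. (2023) later gave sufficient conditions for definite clusters joined by semi-definite paths. For unsigned networks, Hansen (2020) showed that cuts of full rank do not ensure consensus, and Pan et al. (2026) proposed a criterion that, under additional assumptions, uses an iteration on subspaces. These results leave two questions. For which weights does the balancing set suffice? When it does not, what structural condition does?

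We study both questions for networks over a finite library of weight matrices.

- The first question has no algorithmic answer, because it contains Hilbert's tenth problem (Theorem 1). The cause is structural imbalance: for the libraries we construct, the balancing set condition is sufficient on every structurally balanced network.
- The answer to the second is that none does, within a broad class of graph conditions. If the balancing set condition, with neutral agents allowed, fails to be sufficient on one network, then networks over the same library simulate counter machines (Theorem 2).
- In dimension at most three the dividing line is explicit (Theorem 3). The weights of Example 3 in Wang et al. (2020) lie on the negative side.

Several ideas are borrowed. Fixing a library follows the practice of constraint satisfaction (Feder and Vardi, 1998). Neutral nodes appear in signed Cheeger constants (Atay and Liu, 2020), and signed double covers are classical (Zaslavsky, 1982). Kyng and Zhang (2017) encoded general linear equations in particular block Laplacians, a precedent for the adder in our Appendix.

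Section 2 fixes notation, §3 states the problem, and §4 develops the balancing set condition. The main results are in §5, followed by an example in §6 and remarks in §7.

## 2. Preliminaries

### 2.1 Notation

A *library* $\Gamma$ is a finite nonempty set of nonzero real positive semi-definite $d\times d$ matrices. Let $\mathcal N$ be the family of all intersections of their null spaces, including the empty intersection $\mathbb R^d$. For $f\in\mathbb R^{\mathcal V}$ and $v\in\mathbb R^d$, the state $f\otimes v$ assigns $f_iv$ to node $i$.

### 2.2 Graph Theory

A *network over* $\Gamma$ is a finite undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ whose edges have weights $A_e=s_eQ_e$, with sign $s_e=\pm1$ and magnitude $Q_e\in\Gamma$. Put $N_e=\mathbf{null}(Q_e)$. We allow loops and parallel edges, which Lemma 2 will remove. The sign of a walk is the product of its edge signs.

For $v\ne0$, let $\mathcal G_v$ be the spanning signed subgraph formed by the edges with $v\notin N_e$. The network has *definite cuts* if the magnitudes across every cut have a positive definite sum. Equivalently, every $\mathcal G_v$ is connected. A positive-negative spanning tree, meaning a spanning tree of definite edges, implies definite cuts.

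For $U\in\mathcal N$, a *$U$-link* of sign $s$ consists of parallel edges of sign $s$, one for each $Q\in\Gamma$ with $U\subseteq\mathbf{null}(Q)$. It contributes an edge to $\mathcal G_v$ exactly when $v\notin U$. A positive $\{0\}$-link is called a *tie*.

### 2.3 Computability

We use three classical results.

**(F1)** There is an integer polynomial $\Phi(a,y_1,\dots,y_s)$ such that no algorithm decides, given $a\in\mathbb N$, whether $\Phi(a,\cdot)$ has an integer zero (Davis, Putnam, Robinson and Matiyasevich; see Davis, 1973).

**(F2)** It is undecidable whether a two-counter machine halts when started with empty counters (Minsky, 1967).

**(F3)** Given a monadic second-order sentence about finite words and a Presburger formula on their letter counts, it is decidable whether some word satisfies both. This combines Büchi (1960), Parikh (1966) and the decidability of Presburger arithmetic.

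## 3. Problem Formulation and Motivation

The agents have states $x_i\in\mathbb R^d$ and follow $\dot x=-Lx$, where the symmetric Laplacian is defined by
$$x^TLx=\sum_{e=ij\in\mathcal E}(x_i-s_ex_j)^TQ_e(x_i-s_ex_j).$$
Each trajectory converges to its orthogonal projection on $\mathbf{null}(L)$. The elements of this space, called *equilibria*, are the solutions of
$$x_i-s_ex_j\in N_e\qquad(e=ij\in\mathcal E).\tag{1}$$
Thus a $U$-link imposes $x_i-sx_j\in U$, and a tie imposes $x_i=x_j$.

**Definition 1** (cf. Su et al., 2020). A network *reaches bipartite consensus* if $\mathbf{null}(L)=\sigma\otimes W$ for some $\sigma\in\{\pm1\}^{\mathcal V}$ and some subspace $W\neq\{0\}$. One of the two groups may be empty.

**Example 1.** The singular magnitudes in Example 3 of Wang et al. (2020) are
$$Q_1=\begin{bmatrix}2&-2&0\\-2&2&0\\0&0&0\end{bmatrix},\quad Q_2=\begin{bmatrix}1&1&0\\1&1&0\\0&0&0\end{bmatrix},\quad Q_3=\begin{bmatrix}2&-1&2\\-1&2&-1\\2&-1&2\end{bmatrix}.$$
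Take six agents with positive definite edges $12,13,45,46$, and set $A_{23}=-Q_1$, $A_{56}=-Q_2$, $A_{14}=-Q_3$. The equilibria are
$$x_1=x_2=x_3=(a,a,b),\qquad x_4=x_5=x_6=(a,-a,-b-2a).$$
The unique NBS is $\{e_{23},e_{56}\}$, and it accounts for the equilibria with $a=0$. Those with $a\neq0$ prevent bipartite consensus.

One might hope to exclude such networks by further conditions on paths, cycles or edge counts. The following definition makes this hope precise. In counting monadic second-order logic (CMSO), one may quantify over nodes, edges and sets of these. One may test incidence, membership, the sign and magnitude of an edge, and the size of a set modulo a constant (Courcelle and Engelfriet, 2012).

**Definition 2.** A *structural criterion* consists of a CMSO formula $\varphi(X_1,\dots,X_k)$ and a Presburger formula $\psi$, for instance a system of linear inequalities with integer coefficients. A network *meets* the criterion if no sets satisfy both $\varphi(X_1,\dots,X_k)$ and $\psi(|X_1|,\dots,|X_k|)$. The criterion *characterizes* bipartite consensus over $\Gamma$ if the simple networks that meet it are exactly those that reach bipartite consensus.

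The case $k=0$ includes every CMSO property. For fixed $\Gamma$, the sum or intersection of the null spaces on an edge set depends only on which magnitudes occur there, so statements about these subspaces are expressible. Definition 2 therefore covers structural balance, positive-negative spanning trees, definite cuts, uniqueness of the NBS, and tree-packing inequalities. It does not cover arbitrary algorithms, such as Gaussian elimination.

We also consider a verification problem that involves no logic. A *module* is a network with two disjoint, nonempty, ordered lists of nodes, its inputs and outputs. An initial module has outputs only. Modules are concatenated by identifying the outputs of one with the inputs of the next.

**Definition 3.** An instance of the *chain problem* for a fixed $\Gamma$ consists of an initial module $M_0$ and modules $M_1,\dots,M_k,M_\infty$, with all lists of equal length. The question is whether every chain $M_0M_{i_1}\cdots M_{i_t}M_\infty$, with $t\ge0$ and $1\le i_j\le k$, reaches bipartite consensus.

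## 4. Balancing Sets with Neutral Agents

For a nonzero $f\in\{0,\pm1\}^{\mathcal V}$, put
$$\mathcal E^b(f)=\{e=ij: f_i\ne s_ef_j\},\qquad W_f=\bigcap_{e\in\mathcal E^b(f)}N_e .$$
The balancing set $\mathcal E^b(f)$ is *non-trivial* if $W_f\neq\{0\}$. By (1), $f\otimes v$ is an equilibrium exactly when $v\in W_f$. Wang et al. (2020) consider $f$ without zero entries, and a *unique NBS* means that exactly one such pair $\pm f$ has a non-trivial balancing set. We call agents with $f_i=0$ neutral.

**Definition 4.** A network satisfies *condition* (B) if exactly one pair $\pm f$ in $\{0,\pm1\}^{\mathcal V}\setminus\{0\}$ has a non-trivial balancing set, and this $f$ has no zero entry. A library is *exact* if every network over it that satisfies (B) reaches bipartite consensus.

**Remark 1.** On networks with definite cuts, (B) is the same as having a unique NBS. Indeed, if $f$ has a zero entry, then $\mathcal E^b(f)$ contains a cut. On other networks, neutral agents detect an elementary obstruction. Give node 1 a negative loop of magnitude $\mathrm{diag}(0,1)$ and join it to node 2 with weight $\mathrm{diag}(1,0)$. The NBS is unique, yet the second coordinate of node 2 is free.

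A gauge transformation $x_i\mapsto\sigma_ix_i$, $s_{ij}\mapsto\sigma_i\sigma_js_{ij}$ lets us assume that the vector $f$ in (B) is $\mathbf 1$.

**Lemma 1.** *For a subspace $W\ne\{0\}$, the following are equivalent.*

1. *Condition (B) holds with $f=\mathbf 1$, and $W_{\mathbf 1}=W$.*
2. *The equilibria of the form $f\otimes v$, with $f$ real, are exactly the constant states with value in $W$.*
3. *For nonzero $v\in W$, the graph $\mathcal G_v$ is connected and has only positive edges. For $v\notin W$, every node lies on a negative closed walk of $\mathcal G_v$.*

*Proof.* For $v\neq0$, the state $f\otimes v$ is an equilibrium exactly when $f$ lies in
$$K_v=\{f: f_i=s_ef_j\text{ on all edges of }\mathcal G_v\}.$$
This space has a basis of $\{0,\pm1\}$-vectors whose supports are the components of $\mathcal G_v$ without negative closed walks. Each statement says that $K_v=\mathbf{span}\{\mathbf 1\}$ for nonzero $v\in W$ and that $K_v=\{0\}$ for $v\notin W$. ∎

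We call such a network a *$W$-network*, and note that $W\in\mathcal N$. A $W$-network reaches bipartite consensus exactly when all its equilibria are constant. Statement 2 also shows that bipartite consensus implies (B).

If $\{0\}\notin\mathcal N$, some $\mathcal G_v$ has no edges. Then (B) forces a single node, and the library is exact. Otherwise the next lemma applies.

**Lemma 2.** *If $\{0\}\in\mathcal N$, every network can be made simple by an edge-by-edge replacement that preserves definite cuts and does not change whether (B) holds or whether bipartite consensus is reached.*

*Proof.* Let $m=|\Gamma|$. Decompose the complete graph $K_{2m}$ into $m$ Hamiltonian paths, and weight each path positively with a different member of $\Gamma$. This network has definite cuts and only constant equilibria. Glue two copies at a node and choose one further node in each copy as a terminal. Call the result a wire. Its terminals are not adjacent.

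Replace each edge $e=ij$ by a wire from $i$ to a new node $i_e$, followed by an edge $i_ej$ of weight $A_e$. The new network is simple, and no two old nodes are adjacent. Its equilibria are the old ones, with $x_i$ copied along each wire starting at $i$. The assertions follow. ∎

## 5. Main Results

### 5.1 Sufficiency of the Balancing Set Is Undecidable

A negative edge can act as a point reflection, and a negative closed walk forces an agent to sit at the fixed point of an odd product of reflections. We use these fixed points to make real parameters take discrete values.

Let $\Sigma$ be a finite system of equations of degree at most two, with integer coefficients, in $y_1,\dots,y_r$. Put $y=(1,y_1,\dots,y_r)^T$, so that $y_0=1$. Write each equation as $\ell(yy^T)=0$, where $\ell$ is an integer linear form in the entries of a symmetric matrix. The state of an agent is
$$(\omega,T,z,g)\in\mathbb R\times\mathrm{Sym}_{r+1}\times\mathbb R^{r+1}\times\mathbb R^{r+1},$$
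of dimension $d=1+(r+1)(r+6)/2$. Let $T_0,\dots,T_r$ be the columns of $T$. For $0\le j\le r$, let $\mathcal C_j$ consist of the linear maps
$$T\mapsto\pm T_j,\qquad T\mapsto\pm(T_j-T_0).$$
The library $\Gamma_\Sigma$ consists of the matrices of the quadratic forms
$$Q_*=\omega^2+\sum_{a\le b}T_{ab}^2,\qquad Q_{j,c}=g_j^2+\|2z-c(T)\|^2+\sum_{\ell}\ell(T)^2\quad(c\in\mathcal C_j).\tag{2}$$
These are $4r+4$ integer positive semi-definite matrices. An edge of magnitude $Q_*$ has *class* $*$, and an edge of magnitude $Q_{j,c}$ has *class* $j$.

**Lemma 3.**

1. *If an $n$-node network over $\Gamma_\Sigma$ satisfies (B) but does not reach bipartite consensus, then it is structurally imbalanced, and $\Sigma$ has a solution in $(\tfrac12\mathbb Z)^r$ with all $|y_j|\le2n$.*
2. *If $\Sigma$ has an integer solution, then some simple network over $\Gamma_\Sigma$ has definite cuts and a unique NBS but does not reach bipartite consensus.*

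*Proof.* 1) We may take a $W$-network with a nonconstant equilibrium. Let $v_*$ and $v_j$ be the unit vectors of the coordinates $\omega$ and $g_j$. The edges of $\mathcal G_{v_*}$ are those of class $*$, and the edges of $\mathcal G_{v_j}$ are those of class $j$.

Along an edge of class $*$, the component $T$ is multiplied by the sign of the edge. By Lemma 1, $T$ is constant if $v_*\in W$ and vanishes otherwise. In both cases all agents have the same $T$.

Each of the coordinates $\omega,g_0,\dots,g_r$ is decoupled from all others in (2). Each therefore gives an equilibrium of the form $f\otimes v$, and is constant. Hence $z$ is not constant. On an edge $ii'$ of magnitude $Q_{j,c}$, equation (1) gives
$$\begin{cases}z_i=z_{i'}&\text{if the edge is positive},\\ z_i+z_{i'}=c(T)\ \text{ and all }\ \ell(T)=0&\text{if it is negative}.\end{cases}\tag{3}$$

If some $v_j$ belonged to $W$, the edges of class $j$ would be positive and would connect all nodes, making $z$ constant. So for every $j$, every node lies on a negative closed walk of class $j$. In particular the network is imbalanced. A shortest such walk has at most $2n-1$ edges, since no pair consisting of a node and an accumulated sign repeats along it.

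For class $0$ we have $c(T)\in\{0,\pm T_0\}$. Following (3) around a shortest negative closed walk at $i$ gives
$$2z_i=m_iT_0,\qquad m_i\in\mathbb Z,\quad |m_i|\le2n-1.$$
Since $z$ is not constant, $T_0\neq0$. A negative edge of class $j$ now gives $T_j=y_jT_0$, with $y_j\in\tfrac12\mathbb Z$ and $|y_j|\le2n$.

By symmetry, $T_{j0}=T_{0j}=y_jT_{00}$. Thus $T_0=T_{00}\,y$, so $T_{00}\ne0$ and $T=T_{00}\,yy^T$. By (3), $y$ solves $\Sigma$.

2) Let $y$ be an integer solution, and put $T=yy^T$ and $\rho=\max_{0\le j\le r}|y_j|\ge1$. Take the nodes $-\rho,\dots,\rho$ and join consecutive nodes by positive edges of class $*$. For each $j$ and $c\in\mathcal C_j$, write $c(T)=\gamma y$ with $\gamma\in\mathbb Z$. Join every pair $p,q$ with $p+q=\gamma$, including $p=q$, by a negative edge of magnitude $Q_{j,c}$. Then
$$x_p=(0,T,py,0)$$
is a nonconstant equilibrium.

For fixed $j$, the values of $\gamma$ are $\pm a$ and $\pm(a+1)$ for some $0\le a\le\rho$. If $1\le p\le\rho$, then
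$$p,\quad a+1-p,\quad p-1$$
is a walk of two class-$j$ edges within the node set. The mirror image handles negative $p$. Hence class $j$ joins every node to $0$ by a positive walk. As its edges are negative, it also contains a negative closed walk.

Consider any $v=(\omega,T',z,g)\neq0$. If $(\omega,T')\neq0$, then $\mathcal G_v$ contains the positive spanning path. Otherwise $z\neq0$ or some $g_j\ne0$, and $\mathcal G_v$ contains an entire class $j$. Thus every $\mathcal G_v$ is connected, and every equilibrium $f\otimes v$ is constant. Since $\mathbf 1\otimes v_*$ is an equilibrium, (B) holds. Lemma 2 makes the network simple. ∎

**Theorem 1.** *There are constants $d_0,m_0$ such that both of the following questions are undecidable for libraries of $m_0$ integer $d_0\times d_0$ matrices.*

1. *Does every simple network with definite cuts and a unique NBS reach bipartite consensus?*
2. *Is the library exact?*

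*This remains true for libraries over which (B) is sufficient on all structurally balanced networks.*

*Proof.* Take $\Phi$ from (F1). Introduce an unknown for each monomial in $y_1,\dots,y_s$ of degree between $2$ and $\max(2,\deg\Phi)$, and define it as a product of two unknowns of lower degree. The equation $\Phi(a,\cdot)=0$ becomes linear. We obtain a quadratic system $\Sigma_a$ whose number of unknowns does not depend on $a$.

If $\Phi(a,\cdot)$ has an integer zero, both answers for $\Gamma_{\Sigma_a}$ are negative by Lemma 3(2). Conversely, if either answer is negative, Lemma 3(1) gives a solution of $\Sigma_a$ in $\tfrac12\mathbb Z$. For $i\le s$, both $y_i$ and $y_i^2$ lie in $\tfrac12\mathbb Z$, so $y_i$ is an integer. Hence $\Phi(a,\cdot)$ has an integer zero. The final assertion is part of Lemma 3(1). ∎

In particular, no computable function of an integer library bounds the size of its smallest counterexample. Such a bound would reduce both questions to a finite search.

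### 5.2 Other Structural Criteria

We next show that a library that is not exact admits no structural criterion at all. Consider four counters with values in $\mathbb Z$, initially zero, and instructions $\mathrm{inc}_j$, $\mathrm{dec}_j$, $\mathrm{zero}_j$. The first two change counter $j$ by $\pm1$. A word of instructions is *correct* if counter $j$ is zero at each occurrence of $\mathrm{zero}_j$. The following lemma is proved in the Appendix.

**Lemma 4.** *Suppose that $\Gamma$ is not exact. There are an initial module $M_0$ and a module $M_\alpha$ for each instruction $\alpha$ such that every network $M_0M_{\alpha_1}\cdots M_{\alpha_t}$ satisfies (B), and it fails to reach bipartite consensus exactly when $\alpha_1\cdots\alpha_t$ is correct.*

**Theorem 2.** *For every finite library $\Gamma$, the following are equivalent.*

1. *$\Gamma$ is exact.*
2. *Some structural criterion characterizes bipartite consensus over $\Gamma$.*
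3. *The chain problem for $\Gamma$ is decidable.*

*If they fail, the chain problem is undecidable even on instances all of whose chains satisfy (B).*

*Proof.* 1) ⇒ 2). Condition (B) is a CMSO property. A vector $f$ is described by two disjoint node sets, and whether $W_f\neq\{0\}$ depends only on the magnitudes present in $\mathcal E^b(f)$.

2) ⇒ 3). If $\{0\}\notin\mathcal N$, no chain reaches bipartite consensus, since chains have at least two nodes. Otherwise apply Lemma 2 to each module, so that all chains are simple.

Assign each node and edge of a chain to the first module containing it. A chain together with sets $X_1,\dots,X_k$ is then a word over a finite alphabet. Each letter records a module and the membership of its assigned elements in the sets. Incidence involves only equal or consecutive positions, and modular counting is definable on words. Hence $\varphi$, together with the requirement that the word describe a chain, translates effectively into a monadic second-order sentence about words. Each $|X_j|$ is a linear function of the letter counts. By (F3), we can decide whether some chain violates the criterion.

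3) ⇒ 1). Suppose that $\Gamma$ is not exact, and take a two-counter machine. Its increments and zero branches are already instructions. Replace each branch "counter $j$ is positive, so decrement it" by the nondeterministic program
$$\mathrm{dec}_j\,(\mathrm{dec}_j\,\mathrm{inc}_3)^*\,\mathrm{zero}_j\,(\mathrm{inc}_j\,\mathrm{dec}_3)^*\,\mathrm{zero}_3,$$
where $*$ denotes any number of repetitions. If counter 3 starts at zero, this program can be completed correctly exactly when counter $j$ is at least one. Its net effect is then a decrement.

We obtain a finite automaton with states $0,\dots,q$ and transitions labelled by words. The machine halts exactly when some path from $0$ to $q$ has a correct label. Store the automaton's state in counter 4, by encoding a transition from $p$ to $p'$ with label $u$ as
$$\mathrm{dec}_4^{\,p}\ \mathrm{zero}_4\ u\ \mathrm{inc}_4^{\,p'}.$$
Use Lemma 4 to turn these words into $M_1,\dots,M_k$, and the word $\mathrm{dec}_4^{\,q}\,\mathrm{zero}_4$ into $M_\infty$. All chains satisfy (B), and some chain fails to reach bipartite consensus exactly when the machine halts. Now apply (F2). ∎

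**Corollary 1.** *It is undecidable, given a library of $m_0$ integer $d_0\times d_0$ matrices, whether any structural criterion characterizes bipartite consensus over it.*

*Proof.* Combine Theorems 1 and 2. ∎

### 5.3 Dimension at Most Three

**Theorem 3.** *In every dimension, each of the following implies that $\Gamma$ is exact.*

1. *There is a basis of $\mathbb R^d$ such that the null space of each member of $\Gamma$ is spanned by a subset of it.*
2. *The singular members of $\Gamma$ have a common nonzero null vector.*

*For $d\le3$, every exact library satisfies 1) or 2).*

*Proof.* Consider a $W$-network. Under 1), the coordinate projections preserve every $N_e$. So every equilibrium is a sum of equilibria $f\otimes v$, and is constant. Under 2), the common null vector $v$ lies in every nonzero member of $\mathcal N$, hence in $W$. Then $\mathcal G_v$ is connected and consists of positive definite edges, so again all equilibria are constant.

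For the converse, we show that two configurations in $\mathcal N$ prevent exactness.

(a) *Subspaces $U_1,\dots,U_k$ with pairwise zero intersections whose sum is not direct.* Form a cycle of positive $U_i$-links. Each $\mathcal G_v$ misses at most one link, so (B) holds. The partial sums of a nontrivial relation $u_1+\dots+u_k=0$, with $u_i\in U_i$, form a nonconstant equilibrium.

(b) *For $d=3$, distinct planes $\Pi_1,\Pi_2$ and a line $P$ contained in neither.* Join two nodes by a positive $P$-link, and place a negative $\Pi_i$-link as a loop at node $i$. The equilibria have $x_1\in\Pi_1$, with $x_2$ its projection on $\Pi_2$ along $P$. Each of $x_1=0$, $x_2=0$ and $x_1=-x_2$ forces $x=0$, while $x_1=x_2$ holds exactly on the line $\Pi_1\cap\Pi_2$. So (B) holds and bipartite consensus fails.

Suppose that neither configuration occurs. By (a), the lines in $\mathcal N$ are independent. This gives 1) when $d\le2$, and when $d=3$ and $\mathcal N$ has no plane. For $d=3$, (a) also shows that at most one line of $\mathcal N$ lies outside any given plane of $\mathcal N$. This gives 1) when there is exactly one plane.

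Finally, let $\Pi_1\ne\Pi_2$ be planes of $\mathcal N$, put $P_1=\Pi_1\cap\Pi_2$, and suppose that 2) fails. Some nonzero null space does not contain $P_1$. Intersecting it with $\Pi_1$ if it is a plane, we find a line $P_2\neq P_1$ in $\mathcal N$. By (b), we may assume $P_2\subset\Pi_1$, so that $P_2\not\subset\Pi_2$.

All other lines of $\mathcal N$ lie in $\Pi_2$. We may therefore write $\Pi_2=P_1+P_3$ so that every line of $\mathcal N$ is one of $P_1,P_2,P_3$. A third plane contains $P_2$ by (b), and meets $\Pi_2$ in a line of $\mathcal N$. It must equal $P_2+P_3$. Thus 1) holds. ∎

The matrices $Q_1,Q_2,Q_3$ of Example 1 form configuration (b). Hence no structural criterion characterizes bipartite consensus over any library containing them.

## 6. Numerical Example

We give an exact example, since the effect appears only at very large sizes. Let $\Sigma$ be the system
$$y_3=y_1^2,\qquad y_4=y_2^2,\qquad y_3-61y_4=-1.$$
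Formula (2) gives a library of twenty integer $26\times26$ matrices.

Every solution in $\tfrac12\mathbb Z$ is integral. The least positive solution of the Pell equation $y_1^2-61y_2^2=-1$ is $(29718,3805)$. Hence $y_3\ge883{,}159{,}524$ in every such solution.

By Lemma 3(1), condition (B) is necessary and sufficient on every network over this library with at most $4.4\times10^8$ agents. By Lemma 3(2), it is not sufficient on some larger network. By Theorem 2, no structural criterion is correct for all sizes.

## 7. Concluding Remarks

For undirected networks over a finite library, the balancing set condition with neutral agents characterizes bipartite consensus whenever any criterion of Definition 2 does. Which libraries have this property is explicit in dimension at most three and undecidable in a fixed higher dimension. We have not determined the least dimension at which undecidability begins.

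These results concern statements about all networks over a library. They leave room for structural theorems on restricted topologies, and for weights chosen generically and independently on each edge.

## Appendix

**Proof of Lemma 4.** Since $\Gamma$ is not exact, $\{0\}\in\mathcal N$ and ties are available. We distinguish two cases.

### Case I: no network satisfying (B) has a nonzero equilibrium that vanishes at a node

Choose a $W$-network $\mathcal G$ with a nonconstant equilibrium and with the least possible number $n$ of nodes. Fix distinct nodes $a,b$. Every equilibrium with $x_a=x_b$ is constant, since otherwise merging $a$ and $b$ would give a smaller example, by Lemma 1(2).

**Registers.** Let $\delta_i$ be the unit vectors of $\mathbb Z^{\mathcal V}$. Put $\tau=\delta_a-\delta_b$ and
$$\Omega=\Big\{\mu\in\mathbb Z^{\mathcal V}:\ \sum_i\mu_i=1,\ \|\mu\|_1\le n+2\Big\}.$$
The *register* $\mathcal R$ has node set $\Omega\times\{\pm1\}$. For each edge $e=ij$ of $\mathcal G$, each integer vector $\lambda$ of sum zero and each $\epsilon=\pm1$, it has an edge of weight $A_e$ between
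$$(\delta_i+\lambda,\ \epsilon)\quad\text{and}\quad(\delta_j+s_e\lambda,\ s_e\epsilon),$$
whenever both are nodes. The *base* $\mathcal B$ is defined in the same way on $\Omega$, omitting $\epsilon$. It contains $\mathcal G$ on the nodes $\delta_i$, and its walks lift to $\mathcal R$.

Write $\mu x=\sum_i\mu_ix_i$. If $x$ is an equilibrium of $\mathcal G$ and $u\in\mathbb R^d$, then
$$(\mu,\epsilon)\mapsto\mu x+\epsilon u\tag{4}$$
is an equilibrium of $\mathcal R$, because its signed difference across each copy of $e$ is $x_i-s_ex_j$. Likewise, $\mu\mapsto\mu x$ is an equilibrium of $\mathcal B$.

**Claim.** *The base is a $W$-network. For every $v\neq0$, each of its nodes is joined in $\mathcal B_v$ to a node of norm at most $n$.*

Suppose that $\mu\in\Omega$ and $\mu_i\ge1$, and put $\lambda=\mu-\delta_i$. All vectors $\delta_j\pm\lambda$ have norm at most $\|\mu\|_1$. So a walk of sign $s$ from $i$ to $j$ in $\mathcal G_v$ gives a walk of sign $s$ from $\mu$ to $\delta_j+s\lambda$ in $\mathcal B_v$.

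If $v\in W$, we can thus move a unit from any positive entry of $\mu$ to any negative entry, until we reach some $\delta_i$. Hence $\mathcal B_v$ is connected, and its edges are positive.

If $v\notin W$, there is a negative walk from $\mu$ to $2\delta_i-\mu$ whenever $\mu_i\ge1$. Such a step never increases the norm. It lowers the norm if $\mu_i\ge2$, and it turns any entry at most $-2$ into an entry at least $2$. We therefore reach a vector with entries in $\{0,\pm1\}$, whose norm is at most $n$. Write it, with distinct indices, as
$$\delta_{i_0}-\delta_{i_1}+\dots+\delta_{i_{2k}}.$$
The step at $i_0$ shifts this list of indices cyclically. After $2k+1$ steps we have traversed a negative closed walk. The claim follows from Lemma 1(3).

**Modules.** The initial module consists of $\mathcal B$ and four output registers, with each register node $(\mu,\epsilon)$ tied to the base node $\mu$. Each other module has four input and four output registers. Corresponding nodes are tied, with the following changes.

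- For $\mathrm{inc}_j$ or $\mathrm{dec}_j$, the node $(\mu,\epsilon)$ of output register $j$ is instead tied to the input node $(\mu+\epsilon\tau,\epsilon)$ or $(\mu-\epsilon\tau,\epsilon)$, respectively, whenever that node exists.
- For $\mathrm{zero}_j$, an additional *test tie* joins $(\delta_a,1)$ and $(\delta_a,-1)$ in output register $j$.

Consider the network of a word, first without its test ties. Constants with value in $W$ are equilibria. Any equilibrium $f\otimes v$ agrees with such a constant on $\mathcal B$. Subtracting that constant, we may assume $f=0$ on $\mathcal B$. By the claim, each node of an output register is joined in $\mathcal R_v$ to a node with $\|\mu\|_1\le n$, and this node is tied to the preceding register or to the base. By induction $f=0$ everywhere. So the network is a $W$-network.

Each equilibrium $x$ of $\mathcal G$ extends to this network. On a register whose counter has value $c$, use (4) with $u=c(x_a-x_b)$. By the hypothesis of Case I, an equilibrium is determined by its restriction to $\mathcal G$, so there are no others.

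Now restore the test ties. The network remains a $W$-network, and a test at counter value $c$ imposes $2c(x_a-x_b)=0$. If the word is correct, a nonconstant equilibrium survives. Otherwise $x_a=x_b$, and only constants survive. This proves Case I.

### Case II: some network satisfying (B) has a nonzero equilibrium that vanishes at a node

Choose $U\in\mathcal N$ of least dimension such that some equilibrium $x$ of this kind has all its values in $U$. After a gauge transformation, its network $\mathcal G$ is a $W$-network. Call an edge *active* if $U\not\subseteq N_e$. For nonzero $v\in U$, all edges of $\mathcal G_v$ are active. Minimality gives the following property.

**(M)** *If $e$ is active, then any equilibrium of a network satisfying (B) that has values in $U\cap N_e$ and vanishes at a node is zero.*

**A symmetric network.** We construct a connected network $\mathcal F$ whose edges are positive and active. It has a weight-preserving involution $h\mapsto\bar h$ with a fixed node $o$, and satisfies:

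- (i) $\mathcal F_v$ is connected for every nonzero $v\in U\cap W$;
- (ii) each node $h$ is joined to $\bar h$ in $\mathcal F_v$ for every $v\in U\setminus W$;
- (iii) $\mathcal F$ has a nonzero equilibrium $\xi$ with values in $U$ and $\xi(\bar h)=-\xi(h)$.

Take a component of the active subgraph of $\mathcal G$ on which $x$ is not identically zero. Form its double cover, with nodes $(i,\epsilon)$ and a positive edge of magnitude $Q_e$ between $(i,\epsilon)$ and $(j,s_e\epsilon)$ for each of its edges $e=ij$. Let the involution negate $\epsilon$, and put $\xi(i,\epsilon)=\epsilon x_i$. Then (iii) holds, and (ii) follows from Lemma 1.

If $U\cap W\neq\{0\}$, the component contains every node of $\mathcal G$. Merge the two copies of a node where $x$ vanishes, and call the merged node $o$. This gives (i) and connectedness.

If $U\cap W=\{0\}$, then (i) is vacuous and the cover is connected by (ii). Replace the cover by its Cartesian square, which has a copy of the cover in every row and column. Let the involution act on both coordinates, and use the equilibrium $\xi(g)+\xi(h)$. This equilibrium vanishes at any node $(g,\bar g)$. Merge one such node with its image to obtain $o$. Connectedness, (ii) and (iii) are retained.

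**Registers.** Obtain $\mathcal H$ from $\mathcal F$ by adding a positive $U$-link from $o$ to every other node. Obtain the *register* $\widehat{\mathcal H}$ by further adding a negative $W$-link between $h$ and $\bar h$ for every $h$, including $h=o$.

For nonzero $v\in W$, the graph $\widehat{\mathcal H}_v$ is positive, and it is connected by (i) or by the $U$-links. For $v\notin W$, each $h$ is joined to $\bar h$ in $\mathcal H_v$, by (ii) or by the $U$-links, and the $W$-link closes a negative walk. Thus $\widehat{\mathcal H}$ is a $W$-network.

Let $S$ be the space of its equilibria that vanish at $o$. By (iii), $S\ne\{0\}$. Every equilibrium of $\widehat{\mathcal H}$ is uniquely $w+y$, with $w\in W$ constant and $y\in S$.

**The adder.** Take the Cartesian square $\mathcal H\square\mathcal H$ and add a negative $W$-link between each $(g,h)$ and $(\bar g,\bar h)$. We claim that the equilibria of this *adder* are exactly
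$$u(g,h)=w+y(g)+y'(h),\qquad w\in W,\quad y,y'\in S.\tag{5}$$
These states satisfy (1). For the converse we use one observation.

**(O)** *Let $\eta$ be an equilibrium of $\mathcal H\square\mathcal H$ that vanishes on the axes $g=o$ and $h=o$. If $\eta(g,h)+\eta(g,\bar h)\in W$ for all $g,h$, then $\eta=0$.*

Indeed, the $U$-links force $\eta$ to take values in $U$, and each row $\eta(g,\cdot)$ is an equilibrium of $\widehat{\mathcal H}$. For an edge $e=gg'$ of $\mathcal F$, the difference of rows $g$ and $g'$ has values in $U\cap N_e$ and vanishes at $o$. By (M) it is zero. Since $\mathcal F$ is connected, all rows equal the zero row $\eta(o,\cdot)$. This proves (O), and the same argument applies with the two coordinates exchanged.

Now let $u$ be an equilibrium of the adder. Both axes are copies of $\widehat{\mathcal H}$. Subtracting a state of the form (5), we may assume that $u$ vanishes on them. Applying (O) to $u(g,h)-u(g,\bar h)$ gives $u(g,h)=u(g,\bar h)$. Symmetrically, $u(g,h)=u(\bar g,h)$. The negative links then give $2u(g,h)\in W$. So (O) applies to $u$ itself, and $u=0$. This proves (5).

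Tie the two axes and the diagonal of an adder to three registers. By (5), this imposes exactly that the registers have the same $w$ and that their components in $S$ satisfy $y''=y+y'$. The state of the adder is determined by the registers.

**Modules.** Use five registers, one for a unit and four for the counters. In the initial module, tie the five copies of $o$ together, and tie every node of each counter register to its node $o$. In the other modules, tie corresponding input and output nodes, with the following changes.

- For $\mathrm{inc}_j$, use an adder instead, imposing $y_j^{\rm out}=y_j^{\rm in}+y_{\rm unit}$.
- For $\mathrm{dec}_j$, use an adder instead, imposing $y_j^{\rm in}=y_j^{\rm out}+y_{\rm unit}$.
- For $\mathrm{zero}_j$, also tie every node of output register $j$ to its node $o$.

The equilibria of the network of a word are parametrized by $w\in W$ and $y=y_{\rm unit}\in S$. A register whose counter has value $c$ carries $w+cy$, and a test at that value imposes $cy=0$.

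An equilibrium of the form $f\otimes v$ is constant on the unit register, so it has $y=0$ and is constant everywhere. Hence (B) holds. A nonconstant equilibrium exists exactly when every tested value is zero, that is, when the word is correct. ∎
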